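# How deep is deep enough? The sharp rate of convergence of trained ResNets to idea registration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Owhadi showed that ResNets trained with scaled $L^2$ regularization converge, as the depth $L$ grows, to solutions of a variational problem that he calls idea registration. That convergence is along subsequences and has no rate. We determine the rate for random data. For $N$ independent inputs with sufficiently regular densities, the expected distance between the global minimizers at depth $L$ and at infinite depth is at most $C\sqrt N/L$. With probability $1-\delta$, the distance is at most $C\sqrt N/(\delta L)$ for all depths at once. We assume no convexity in the weights, no uniqueness and no second-order condition, and the regularization strength is any fixed positive number. Both bounds are attained by a ResNet with logistic activation and Gaussian inputs, so depth $L\gg\sqrt N$ is sufficient and, in general, necessary. The same network shows that a solution of idea registration need not be a limit of trained ResNets.

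## 1. Introduction

### 1.1. Overview

Owhadi [18] identified the infinite depth limit of regularized ResNets, and of their kernel generalization, as a high dimensional analogue of image registration. His main theorem [18, Cor. 2.4 and Thm. 10.3] shows that minimal values converge and that trained networks accumulate at minimizers of the limit problem. It does not say how many layers are needed.

The question is difficult because training is not convex. For fixed weights, a network of depth $L$ is within $O(1/L)$ of its flow. However, a perturbation of size $1/L$ can move a global minimizer by a distance of order one. Classical error estimates for optimal controls assume a coercive second variation and are local [9]. Genericity theorems [4, 8] show that coercivity is typical, but give no lower bound on it. We are not aware of an earlier bound that converts a number of data points into a sufficient depth without such an assumption.

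We prove the following.

1. For random data, the expected error of the trained weights and of the trained regressor is $O(\sqrt N/L)$. A matching tail bound holds simultaneously for all $L$ (Thm. 2.4).
2. With probability $1-\delta$, the limit objective grows quadratically away from its minimizer, on the whole parameter space, with constant at least $c\delta/\sqrt N$ (Thm. 2.4).
3. None of these bounds can be improved (Thm. 2.6).
4. The converse part of [18, Cor. 2.4 and Thm. 10.3], according to which every limit minimizer is reached, is false (Prop. 5.1). Only those that minimize a first-order correction can be reached (Thm. 2.2).

The threshold has a simple explanation. When two networks fit the population equally well, sampling favors one of them by about $N^{-1/2}$, and finite depth may favor the other by about $1/L$. The upper bounds show that no degeneracy of the population problem is worse than this one.

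### 1.2. Structure of the paper

Sec. 2 gives the setting and the results. Sec. 3 contains the deterministic analysis, based on the Hamiltonian form of the optimality conditions. Sec. 4 proves the upper bounds and Sec. 5 the lower bounds. Sec. 6 discusses related work and the origin of the tools, and Sec. 7 concludes. A covering estimate is deferred to the appendix.

## 2. The rate of convergence to idea registration

### 2.1. Warping regression and idea registration

Let $\mathcal X=\mathbb R^d$ and $\mathcal Y=\mathbb R^{d'}$, and let $(X,Y)\in\mathcal X^N\times\mathcal Y^N$ be the data. Let $\Gamma$ and $K$ be matrix-valued kernels whose reproducing kernel Hilbert spaces $\mathcal H_\Gamma$ and $\mathcal H_K$ consist of maps $\mathcal X\to\mathcal X$ and $\mathcal X\to\mathcal Y$. Fix $\nu,\lambda>0$ and a loss $\ell$.

*Warping regression* minimizes
$$\frac{\nu L}{2}\sum_{s=1}^L\|v_s\|_\Gamma^2+\lambda\|f\|_K^2+\frac1N\sum_{i=1}^N\ell\big(f\circ(I+v_L)\circ\cdots\circ(I+v_1)(X_i),Y_i\big)\tag{2.1}$$
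over $v_1,\dots,v_L\in\mathcal H_\Gamma$ and $f\in\mathcal H_K$. *Idea registration* minimizes
$$\frac\nu2\int_0^1\|v\|_\Gamma^2\,dt+\lambda\|f\|_K^2+\frac1N\sum_{i=1}^N\ell\big(f(\phi^v(X_i,1)),Y_i\big),\tag{2.2}$$
where $\dot\phi^v=v(\phi^v,t)$ and $\phi^v(x,0)=x$. We average the loss over the data. For fixed $N$, summing it instead amounts to rescaling $\nu$ and $\lambda$.

We place both problems on the Hilbert space $\Theta=L^2([0,1],\mathcal H_\Gamma)\times\mathcal H_K$, with
$$\|\theta\|^2=\nu\int_0^1\|v\|_\Gamma^2\,dt+2\lambda\|f\|_K^2\qquad\text{for }\theta=(v,f).$$
Set $t_s=s/L$ and $v_s=\int_{t_{s-1}}^{t_s}v(\cdot,t)\,dt$, and define
$$F_\theta=f\circ\phi^v(\cdot,1),\qquad F^L_\theta=f\circ(I+v_L)\circ\cdots\circ(I+v_1).$$
The objective (2.2) is then
$$J(\theta,X)=\tfrac12\|\theta\|^2+\frac1N\sum_i\ell(F_\theta(X_i),Y_i).$$
Define $J_L$ by replacing $F_\theta$ with $F^L_\theta$. Among all $v$ with given integrals $v_s$, the step function with values $Lv_s$ has strictly the smallest norm. Hence the minimizers of $J_L$ are exactly those of (2.1), written as step functions.

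Write $V,V_L$ for the minimal values of $J,J_L$, and $\mathfrak M,\mathfrak M_L$ for their sets of minimizers. The **depth error** is
$$e_L=\sup\big\{\|\theta_L-\theta\|+\|F^L_{\theta_L}-F_\theta\|_\infty:\ \theta_L\in\mathfrak M_L,\ \theta\in\mathfrak M\big\}.$$
The **growth constant** $\kappa\ge0$ is the largest number such that
$$J(\theta,X)\ge V(X)+\kappa\|\theta-\theta^*\|^2\qquad\text{for all }\theta\in\Theta,\ \theta^*\in\mathfrak M .$$
If $\kappa>0$, then $\mathfrak M$ is a single point.

### 2.2. Regularity and the case of ResNets

Let $k\in\{2,3\}$. Write $C_b^k$ for the functions with bounded continuous derivatives of orders $0,\dots,k$.

**Condition 2.1.**

1. $\mathcal H_\Gamma$ and $\mathcal H_K$ embed continuously in $C_b^k$.
2. The loss $\ell(z,y)\ge0$ is continuous, and it is convex and $C^k$ in $z$. It satisfies $\ell(0,y)\le c_0(1+|y|)^2$. For $z$ in any bounded set, its $z$-derivatives of orders $1,\dots,k$ are $O(1+|y|)$.
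3. The numbers $w_i=1+|Y_i|$ satisfy $\frac1N\sum_iw_i^2\le B^2$.

The squared loss and the cross-entropy loss (with probability vectors as labels) satisfy (2). The ResNets of [18, Sec. 2.4] correspond to the kernels $(1+\mathbf a(x)^T\mathbf a(x'))I$. They satisfy (1) when the activation $\mathbf a$ is in $C^k_b$, as tanh and the logistic function are. Gaussian kernels also satisfy (1).

In contrast with [18, Cond. 2.3], the feature spaces may be infinite-dimensional and $\Gamma(X,X)$ may be singular. For ResNets it is singular whenever $N>d+1$. On the other hand, we ask $K$ and $\ell$ to be smooth, and the sharp bounds use three derivatives where [18] uses two.

Unless stated otherwise, the constants $c,C>0$ depend only on $d,d',\nu,\lambda$ and the constants in Cond. 2.1. They never depend on $N$ or $L$.

### 2.3. Fixed data

For $\theta\in\Theta$ let $q_i(t)=\phi^v(X_i,t)$, and define the momenta by
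$$\dot p_i=-Dv(q_i,t)^Tp_i,\qquad \nu\,p_i(1)=-\frac1NDf(q_i(1))^T\nabla_z\ell\big(f(q_i(1)),Y_i\big).\tag{2.3}$$
Set
$$\mathfrak b(\theta)=-\frac\nu2\int_0^1\sum_i\dot p_i\cdot\dot q_i\,dt .$$

**Theorem 2.2.** *Assume Cond. 2.1 with $k=2$.*

1. *For all data, $|V_L-V|\le C/L$ and $L(V_L-V)\to\min_{\mathfrak M}\mathfrak b$. Every sequence $\theta_L\in\mathfrak M_L$ is relatively compact in $\Theta$, and its accumulation points are minimizers of $\mathfrak b$ on $\mathfrak M$.*
2. *For every $Y$ and almost every $X$ we have $\kappa>0$. Whenever $\kappa>0$,*
$$e_L\le\frac{C(1+1/\kappa)}{L}\qquad\text{for all }L\ge1.\tag{2.4}$$

This theorem combines known techniques (see Sec. 6). It gives no information on the size of $\kappa$, and so none on the required depth.

### 2.4. Random data

**Condition 2.3.** The labels are deterministic. The inputs $X_i$ are independent, with densities $\rho_i\in W^{1,1}(\mathcal X)$. With $S_i=\nabla\rho_i/\rho_i$ (zero where $\rho_i=0$) and
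$$H_i=w_i(1+|X_i|)(1+|S_i(X_i)|),$$
the quantity $\mathcal I=\big(\frac1N\sum_i\mathbb E H_i^2\big)^{1/2}$ is finite.

Thus $\mathcal I^2\geq1$ is a weighted Fisher information per data point. Random labels are handled by conditioning on them. If the $X_i$ are arbitrary points of the unit ball perturbed by Gaussian noise of standard deviation $\sigma\le1$, then $\mathcal I\le C/\sigma$.

Our main result is the following.

**Theorem 2.4.** *Assume Cond. 2.1 with $k=3$, and Cond. 2.3. For all $N,L\ge1$ and $t,\epsilon>0$,*
$$\mathbb E\,e_L\le C\,\mathcal I\,\frac{\sqrt N}{L},\tag{2.5}$$
$$\mathbb P\Big(\sup_{L\ge1}L\,e_L>t\Big)\le C\,\mathcal I\,\frac{\sqrt N}{t},\tag{2.6}$$
$$\mathbb P(\kappa<\epsilon)\le C\,\mathcal I\,\sqrt N\,\epsilon.\tag{2.7}$$
*There is a constant $\epsilon_0>0$ such that these bounds remain true when up to $\epsilon_0N$ of the inputs are arbitrary deterministic points, with $H_i:=w_i$ for those inputs.*

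The last sentence allows us to remove the smoothness of the density when $N$ is large.

**Corollary 2.5.** *Assume Cond. 2.1(1)–(2) with $k=3$. Let $(X_i,Y_i)$ be i.i.d. with $\mathbb E|Y_1|^2<\infty$. Suppose that, given $Y_1=y$, the input $X_1$ has a density $\rho(\cdot\,|\,y)$ that is continuous almost everywhere. Then, with a constant $C$ that also depends on the law of the data,*
$$\limsup_{N\to\infty}\ \mathbb P\Big(e_L>t\,\frac{\sqrt N}{L}\ \text{ for some }L\Big)\le\frac Ct\qquad\text{for all }t>0.$$
*In particular, $e_L\to0$ in probability when $N\to\infty$ and $L/\sqrt N\to\infty$.*

This covers classification with almost everywhere continuous class densities. It also covers the model $Y_i=f^\dagger(X_i)+Z_i$ of [18, Problem 1], for nondegenerate Gaussian noise, a continuous square-integrable $f^\dagger$, and an almost everywhere continuous input density.

### 2.5. Sharpness

**Theorem 2.6.** *Let $d=d'=1$, $\mathbf a(x)=1/(1+e^{-x})$, $\Gamma(x,x')=K(x,x')=1+\mathbf a(x)\mathbf a(x')$ and $\ell(z,y)=(z-y)^2$. For all $\nu,\lambda>0$ there exist $y,\bar x\in\mathbb R$, positive constants $\sigma,c,N_0,L_0$, and an interval $Q$ of positive length with the following property.*

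*Let $Y_i=y$ and let the $X_i$ be i.i.d. $\mathcal N(\bar x,\sigma^2)$. If $N\ge N_0$ and $L\ge L_0$, then with probability at least $c\min(1,\sqrt N/L)$,*
$$F_\theta-F^L_{\theta_L}\ge c\ \text{ on }Q\qquad\text{for all }\theta\in\mathfrak M,\ \theta_L\in\mathfrak M_L .$$
*Consequently, for such $N$ and $L$ and all $t,\epsilon>0$, the left sides of (2.5), (2.6) and (2.7) are of exact order*
$$\min(1,\sqrt N/L),\qquad\min(1,\sqrt N/t),\qquad\min(1,\sqrt N\epsilon).$$

## 3. Analysis through Hamiltonian mechanics

In this section $k\in\{2,3\}$, and $|\cdot|$ is the Euclidean norm, also on $\mathcal X^N$. Estimates are stated on balls of $\Theta$. The radii that we use are bounded by a constant $C$.

### 3.1. Existence and compactness

Suppose that $\theta^n\rightharpoonup\theta$ weakly. Then $\int_0^t(v^n-v)(\phi^v(x,\tau),\tau)\,d\tau\to0$, uniformly in $t$ by equicontinuity. Gronwall's lemma gives $\phi^{v^n}(x,1)\to\phi^v(x,1)$. The maps $f^n$ and $v^n_s$ are equi-Lipschitz and converge pointwise. Hence $F_\theta(x)$ and $F^L_\theta(x)$ are weakly sequentially continuous in $\theta$.

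It follows that $J$, $J_L$ and their convex combinations have minimizers. Comparison with $\theta=0$ places these in the ball of radius $R=\sqrt{2c_0}\,B$.

Along a weakly convergent minimizing sequence, the loss term converges, so the norms converge to the norm of the limit. Minimizing sequences are therefore relatively compact in $\Theta$. In particular, $e_L$ and $\kappa$ are upper semicontinuous functions of the data, and so measurable.

### 3.2. The network and its flow

**Lemma 3.1.** *For $\theta$ in a ball and $x\in\mathcal X$, the maps $F_\theta(x)$ and $F^L_\theta(x)$ are $C^{k-1}$ in $(\theta,x)$. The derivatives of $F$ of orders $0,\dots,k-1$ are bounded by $C$ and $C$-Lipschitz. Those of $F^L-F$ are bounded by $C/L$.*

*Proof.* First consider an equation $\dot z=A(z)\alpha(t)$, where $\alpha$ is a Hilbert-space valued $L^2$ control and $A$ is bounded by $M$ and $M$-Lipschitz. Compare it with the scheme
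$$z_s=z_{s-1}+A(z_{s-1})\int_{t_{s-1}}^{t_s}\alpha\,dt .$$
Let $m_s=\int_{t_{s-1}}^{t_s}\|\alpha\|\,dt$. The exact solution satisfies step $s$ up to a defect of at most $M^2m_s^2$. Since $\sum_s m_s^2\le\|\alpha\|_{L^2}^2/L$ and $\prod_s(1+Mm_s)\le e^{M\|\alpha\|_{L^2}}$,
$$\max_s|z_s-z(t_s)|\le M^2e^{M\|\alpha\|_{L^2}}\|\alpha\|_{L^2}^2/L.\tag{3.1}$$
By Gronwall's lemma, $z(1)$ is Lipschitz in $(z(0),\alpha)$ for $\alpha$ in a ball.

Now differentiate the flow with respect to $(v,x)$ in a unit direction $(u,\xi)$. The trajectory and its first two derivatives solve
$$\begin{aligned}\dot q&=v(q),\\ \dot q^{(1)}&=Dv(q)q^{(1)}+u(q),\\ \dot q^{(2)}&=Dv(q)q^{(2)}+D^2v(q)[q^{(1)},q^{(1)}]+2Du(q)q^{(1)},\end{aligned}\tag{3.2}$$
with initial value $(x,\xi,0)$. The last line is omitted if $k=2$.

This system is linear in the control $\alpha=(v,u)$, and differentiating the layers of the network gives exactly the scheme above for it. By Gronwall's lemma, $q^{(1)}$, $q^{(2)}$ and their discrete versions are bounded. On the resulting convex region, $A$ is bounded and Lipschitz by Cond. 2.1(1).

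The first paragraph therefore gives the required estimates for directional derivatives of the flow. Polarization gives them in operator norm, and composition with $f$ concludes the proof. ∎

Set $g_\theta(x,y)=\ell(F_\theta(x),y)$ and $g_\theta^L(x,y)=\ell(F^L_\theta(x),y)$. By the chain rule, the following quantities are bounded by $C(1+|y|)$:

- the derivatives of $g$ in $(\theta,x)$ of orders $1,\dots,k-1$, and their Lipschitz constants;
- the derivatives of $L(g^L-g)$ in $(\theta,x)$ of orders $0,\dots,k-1$.

Write $b_L=L(J_L-J)$. Since $\sum_i w_i^2\le B^2N$, and in particular $w_i\le B\sqrt N$, we obtain
$$|b_L|+\|\nabla_\theta b_L\|+\sqrt N\,|\nabla_Xb_L|\le C,\tag{3.3}$$
$$\operatorname{Lip}_\theta(\nabla_\theta J)\le C,\qquad\operatorname{Lip}_X(\nabla_XJ)\le C_1/\sqrt N .\tag{3.4}$$
If $k=3$, then in addition
$$\nabla_\theta b_L\ \text{ and }\ \sqrt N\,\nabla_Xb_L\ \text{ are $C$-Lipschitz in }(\theta,X).\tag{3.5}$$

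### 3.3. The initial momentum controls the weights

The adjoint equation (2.3) gives $|p_i(t)|\le Cw_i/N$ and
$$\nabla_XJ=-\nu\,p(0),\qquad\nabla_\theta J=\theta-\Lambda(\theta,X),\tag{3.6}$$
where
$$\Lambda(\theta,X)=\Big(\sum_i\Gamma(\cdot,q_i(t))p_i(t),\ -\frac1{2\lambda N}\sum_iK(\cdot,q_i(1))\nabla_z\ell\big(f(q_i(1)),Y_i\big)\Big).$$
At a critical point, $v=\Gamma(\cdot,q)p$, so $(q,p)$ follows the flow of the Hamiltonian $\frac12p^T\Gamma(q,q)p$ found in [18].

By duality, Cond. 2.1(1) makes $x\mapsto\Gamma(\cdot,x)$ and $x\mapsto K(\cdot,x)$ bounded and Lipschitz. Hence the first component of $\Lambda$ is bounded by $C$ at each time, and its time derivative is bounded by $C\|v(\cdot,t)\|_\Gamma$. So there is a centered ball $\mathcal D$ of radius $C$ in
$$\mathcal E=H^1([0,1],\mathcal H_\Gamma)\times\mathcal H_K$$
such that
$$\Lambda(\theta,X)\in\mathcal D\qquad\text{whenever }\|\theta\|\le R.\tag{3.7}$$
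In particular $\mathfrak M\subset\mathcal D$. Minimizers are bounded in $t$, and hence also Lipschitz in $t$. So it makes no difference whether (2.2) is posed over $L^2$ or, as in [18], over continuous $v$.

The next lemma is a stable version of the parametrization of minimizers by their initial momentum.

**Lemma 3.2.** *For $\|\theta\|,\|\theta'\|\le2R$ and all $X,X'$,*
$$\begin{aligned}\|\theta-\theta'\|\le C\big(&\|\nabla_\theta J(\theta,X)-\nabla_\theta J(\theta',X')\|\\&+\sqrt N\,|\nabla_XJ(\theta,X)-\nabla_XJ(\theta',X')|+|X-X'|\big).\end{aligned}\tag{3.8}$$
*There is $\epsilon_0>0$ such that (3.8) still holds when at most $\epsilon_0N$ inputs are frozen, with $X$, $X'$ and $\nabla_X$ referring only to the other inputs.*

*Proof.* Let $\beta(t)$ be the first component of $\nabla_\theta J(\theta,X)-\nabla_\theta J(\theta',X')$, and set
$$E(t)=\sum_i\Big(|p_i-p_i'|+\frac{w_i}N|q_i-q_i'|\Big).$$
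By (3.6), $\|v-v'\|_\Gamma\le\|\beta\|_\Gamma+CE$ at almost every time. The equations for $q$ and $p$ give
$$\dot E\le C\|v\|_\Gamma E+C\|v-v'\|_\Gamma\le C(1+\|v\|_\Gamma)E+C\|\beta\|_\Gamma .$$
Hence $\sup_tE+\|v-v'\|_{L^2}\le C(E(0)+\|\beta\|_{L^2})$. By (3.6) and the Cauchy–Schwarz inequality, this is bounded by the right side of (3.8).

For fixed $q(1)$, the second component of $\nabla_\theta J$ is, as a function of $f$, the identity plus a monotone map, because $\ell$ is convex. Replacing $q(1)$ by $q'(1)$ changes it by at most $CE(1)$. This bounds $\|f-f'\|_K$ and proves (3.8).

Finally, the contribution of the frozen indices to the second term of (3.8) is at most what they contribute to $E(0)$. That contribution is bounded by
$$\frac CN\sum_{i\text{ frozen}}w_i\,\|\theta-\theta'\|\le CB\sqrt{\epsilon_0}\,\|\theta-\theta'\|.$$
We therefore apply the Cauchy–Schwarz inequality only to the other indices in $E(0)$, and absorb this term in the left side by taking $\epsilon_0$ small. ∎

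### 3.4. From touching paraboloids to quadratic growth

Let $r_0=\sqrt N/(2C_1)$. For $0<r\le r_0$ define the closed set
$$\Omega_r=\Big\{X:\ X\text{ minimizes }V(\cdot)+\frac{|\cdot-Z|^2}{2r}\text{ for some }Z\Big\}.$$

**Lemma 3.3.** *If $X\in\Omega_r$, then $\kappa\ge c\,r/N$.*

*Proof.* Let $P=(Z-X)/r$ and $\|\theta\|\le2R$. By the definition of $\Omega_r$ and (3.4), for every $h$,
$$V(X)+P\cdot h-\frac{|h|^2}{2r}\le V(X+h)\le J(\theta,X)+\nabla_XJ(\theta,X)\cdot h+\frac{|h|^2}{2r}.$$
Optimizing in $h$ gives
$$\tfrac r4\,|\nabla_XJ(\theta,X)-P|^2\le J(\theta,X)-V(X).$$
In particular $\nabla_XJ(\theta^*,X)=P$ for $\theta^*\in\mathfrak M$. A gradient step of small fixed step size, together with (3.4), gives $\|\nabla_\theta J(\theta,X)\|^2\le C(J(\theta,X)-V(X))$. Lemma 3.2 now yields
$$\|\theta-\theta^*\|^2\le C(1+N/r)\big(J(\theta,X)-V(X)\big).$$
If $\|\theta\|>2R$, then $J-V\ge\frac12(\|\theta\|^2-R^2)\ge\frac16\|\theta-\theta^*\|^2$. Since $N/r\ge2C_1$, the lemma follows. ∎

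### 3.5. Proof of Theorem 2.2

*Part (1).* We first show that $b_L(\theta)\to\mathfrak b(\theta)$ for $\theta\in\mathfrak M$. Fix $i$ and set $h=1/L$ and $A_s=Dv(q_i(t_s),t_s)$. Let $\varepsilon_s$ be the state of the network after $s$ layers minus $q_i(t_s)$. By (3.1), $\varepsilon_s=O(h)$.

Since $v$ is Lipschitz in $t$ with values in $C_b^2$, Taylor expansion gives
$$\varepsilon_s=(I+hA_s)\varepsilon_{s-1}-\tfrac{h^2}2A_s\dot q_i(t_s)+O(h^3),\qquad p_i(t_{s-1})=(I+hA_s)^Tp_i(t_s)+O(h^2).$$
Therefore
$$p_i(t_s)\cdot\varepsilon_s-p_i(t_{s-1})\cdot\varepsilon_{s-1}=\tfrac{h^2}2\,\dot p_i(t_s)\cdot\dot q_i(t_s)+O(h^3).$$
Summing over $s$ gives $p_i(1)\cdot\varepsilon_L=\frac h2\int_0^1\dot p_i\cdot\dot q_i\,dt+O(h^2)$. The $i$-th data point contributes $-\nu p_i(1)\cdot\varepsilon_L+O(h^2)$ to $J_L-J$. This proves the claim.

By (3.3), $|V_L-V|\le C/L$, and $(\theta_L)$ is a minimizing sequence for $J$. It is therefore relatively compact, with accumulation points in $\mathfrak M$. For every $\theta\in\mathfrak M$,
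$$b_L(\theta_L)\le L(V_L-V)\le b_L(\theta).$$
If $\theta_L\to\bar\theta$ along a subsequence, then $b_L(\theta_L)\to\mathfrak b(\bar\theta)$, because the $b_L$ are equi-Lipschitz. Hence $\bar\theta$ minimizes $\mathfrak b$ on $\mathfrak M$, and taking $\theta=\bar\theta$ identifies the limit of $L(V_L-V)$.

*Part (2).* For $\theta^*\in\mathfrak M$,
$$\kappa\|\theta_L-\theta^*\|^2\le J(\theta_L)-J(\theta^*)\le\frac{b_L(\theta^*)-b_L(\theta_L)}L\le\frac CL\|\theta_L-\theta^*\|.$$
Together with Lemma 3.1, this gives (2.4).

We use Alexandrov's theorem in the following form [10, Secs. 6.3–6.4]. The distributional Hessian of a semiconcave function is a Radon measure whose singular part is negative semidefinite. At almost every point the function has a second-order Taylor expansion, whose Hessian is the density of the absolutely continuous part.

The function $V$ is bounded, and it is semiconcave by (3.4). At a point with a second-order expansion, a sufficiently steep paraboloid therefore touches $V$ from below globally. So almost every $X$ lies in some $\Omega_r$, and Lemma 3.3 gives $\kappa>0$. ∎

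## 4. Error estimates for random data

We now assume the hypotheses of Thm. 2.4. Deterministic inputs are frozen as in Lemma 3.2, and $X$ denotes the vector of random inputs. It has density $\rho=\prod_i\rho_i\in W^{1,1}$ and score $S=(S_i)$, with $\nabla\rho=\rho S$ almost everywhere.

### 4.1. A centered empirical process

Define
$$\Sigma(X)=\sup_{\theta\in\mathcal D}\big|\Delta_XJ(\theta,X)+S(X)\cdot\nabla_XJ(\theta,X)\big|.$$
Each of the two terms can be of order one. Their cancellation is what gives $\sqrt N$, rather than $N$, in Thm. 2.4.

**Lemma 4.1.** $\mathbb E\,\Sigma\le C\,\mathcal I/\sqrt N$.

*Proof.* The expression inside the absolute value is $\frac1N\sum_ih_i(\theta)$, where
$$h_i(\theta)=\Delta_xg_\theta(X_i,Y_i)+S_i(X_i)\cdot\nabla_xg_\theta(X_i,Y_i).$$
These processes are independent and vanish at $\theta=0$. They are centered, since $\mathbb Eh_i(\theta)=\int\operatorname{div}(\rho_i\nabla_xg_\theta)\,dx=0$.

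Let $|\theta|_*$ be the supremum of
$$\frac{|\partial_x^\alpha v^j(x,t)|}{1+|x|}\quad\text{and}\quad\frac{|\partial_x^\alpha f^j(x)|}{1+|x|}$$
over $x$, $t$, components $j$ and multi-indices $|\alpha|\le2$. For $\theta\in\mathcal D$, the trajectory from $x$ stays within distance $C$ of $x$. Gronwall's lemma, applied to (3.2) with $u=0$, therefore gives
$$|\partial_x^\alpha(F_\theta-F_{\theta'})(x)|\le C(1+|x|)\,|\theta-\theta'|_*\qquad(\theta,\theta'\in\mathcal D,\ |\alpha|\le2).$$
Hence $|h_i(\theta)-h_i(\theta')|\le CH_i|\theta-\theta'|_*$.

Let $\mathsf N(\epsilon)$ be the covering number of $\mathcal D$ for $|\cdot|_*$. Symmetrization and Dudley's entropy bound [21, Secs. 2.2–2.3] give
$$\mathbb E\sup_{\mathcal D}\Big|\sum_ih_i\Big|\le C\,\mathbb E\Big(\sum_iH_i^2\Big)^{1/2}\int_0^\infty\sqrt{\log\mathsf N(\epsilon)}\,d\epsilon .$$
The expectation on the right is at most $\mathcal I\sqrt N$. The integral is at most $C$ by Lemma 8.1. ∎

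### 4.2. The probability of the contact set

**Proposition 4.2.** *For $0<r\le r_0$ we have $\mathbb P(X\notin\Omega_r)\le C\,\mathcal I\,r/\sqrt N$.*

*Proof.* *Step 1: finitely many parameters.* Choose a sequence $(\theta_j)$ that is dense, for the norm of $\Theta$, in $\mathcal D\cap\{\|\theta\|\le R\}$. Set $U_j=J(\theta_j,\cdot)$ and $V^m=\min_{j\le m}U_j$. By (3.7), $V^m\downarrow V$. Let $\Omega_r^m$ be the contact set defined with $V^m$ in place of $V$.

Suppose that $X\in\Omega^m_r$ for infinitely many $m$. The corresponding points $Z^m$ are bounded, since $0\le V^m\le\sup U_1<\infty$. Passing to a limit gives $X\in\Omega_r$. By Fatou's lemma, it suffices to prove the estimate for $\Omega_r^m$, uniformly in $m$.

*Step 2: disjoint rays.* For $0\le\tau\le r$, the map $T^j_\tau=I+\tau\nabla U_j$ is a $C^1$ diffeomorphism, since $\tau\|D^2U_j\|\le\frac12$. The point $(T_r^j)^{-1}Z$ is the unique minimizer of $U_j+|\cdot-Z|^2/(2r)$.

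Assign each $Z$ to the first index $j\le m$ for which this minimum is smallest. Let $A_j$ be the preimage under $T_r^j$ of the set of points assigned to $j$. Then $A_j\subset\Omega_r^m$, we have $U_j=V^m$ on $A_j$, and the sets $T_r^jA_j$ partition the space.

We claim that the sets $T_\tau^jA_j$ are disjoint for every $\tau\in[0,r]$. Let $X\in A_j$ and $X'\in A_{j'}$, and set $Z=T_r^jX$ and $Z'=T_r^{j'}X'$. Adding the two minimality inequalities gives $(X-X')\cdot(Z-Z')\ge0$. Suppose that $T^j_\tau X=T^{j'}_\tau X'$, that is,
$$(1-\tau/r)(X-X')+(\tau/r)(Z-Z')=0 .$$
If $\tau>0$, taking the scalar product with $Z-Z'$ gives $Z=Z'$. If $\tau=0$, then $X=X'$ and $U_{j'}(X)=V^m(X)$. So $X$ also minimizes $U_{j'}+|\cdot-Z|^2/(2r)$, and again $Z=Z'$. In both cases $j=j'$.

*Step 3: transport of mass.* Set $\omega(\tau)=\sum_j\int_{T^j_\tau A_j}\rho$. Then $\omega(r)=1$ and $\omega(0)\le\mathbb P(\Omega^m_r)$. With $\beta^j_\tau=\nabla U_j\circ(T_\tau^j)^{-1}$, the transport formula reads
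$$\omega(r)-\omega(0)=\int_0^r\sum_j\int_{T^j_\tau A_j}\operatorname{div}(\rho\,\beta_\tau^j)\,dZ\,d\tau.\tag{4.1}$$
It holds for smooth $\rho$ by a change of variables. It extends to $\rho\in W^{1,1}$ because $\beta^j_\tau$ and its derivative are bounded.

The $i$-th block of $\nabla U_j$ depends only on $X_i$. This block, its derivative, and the Lipschitz constant of that derivative are all at most $Cw_i/N$. At $Z=T^j_\tau X$ we have
$$|Z_i-X_i|\le Crw_i/N,\qquad D\beta_\tau^j(Z)=D^2U_j(X)\big(I+\tau D^2U_j(X)\big)^{-1}.$$
So the $i$-th block of $\beta^j_\tau-\nabla U_j$ and its derivative are at most $Crw_i^2/N^2$. It follows that
$$\operatorname{div}(\rho\,\beta^j_\tau)\le\rho\,\Big(\Sigma+\frac{Cr}{N^2}\sum_iw_iH_i\Big).$$
The right side is nonnegative and does not depend on $j$. By Lemma 4.1 and $r\le r_0$, its integral is at most $C\mathcal I/\sqrt N$. The sets in (4.1) are disjoint, so $1-\mathbb P(\Omega_r^m)\le C\mathcal Ir/\sqrt N$. ∎

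*Proof of (2.6) and (2.7).* Lemma 3.3 and Prop. 4.2, with $r=N\epsilon/c$, give (2.7) when $\epsilon\le cr_0/N$. For larger $\epsilon$ the bound is trivial after increasing $C$, since $\mathcal I\ge1$.

By (2.4), if $t\ge2C$ and $\sup_LLe_L>t$, then $\kappa<2C/t$. This gives (2.6), which is trivial for $t<2C$. ∎

### 4.3. The mean error

Integrating (2.6) would give (2.5) with an extra logarithm. To avoid it, we follow the global minimizer, including its jumps, as $J$ is deformed into $J_L$.

*Proof of (2.5).* Since $e_L\le C$, we may assume that $L\ge\sqrt N$ and that $L$ exceeds any fixed constant. For $\tau\in[0,1/L]$ set
$$J^\tau=J+\tau b_L,\qquad W_\tau(X)=\min_\theta J^\tau(\theta,X).$$
Each $J^\tau$ is a convex combination of $J$ and $J_L$, with $W_0=V$ and $W_{1/L}=V_L$. The function $W$ is Lipschitz in $(\tau,X)$. By (3.4) and (3.5), $\|D_X^2J^\tau\|\le C/\sqrt N$, so $W_\tau$ is semiconcave.

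*Step 1: the minimizer is a Lipschitz function of the gradient.* If $W_\tau$ is differentiable at $X$, then every minimizer $\theta$ of $J^\tau(\cdot,X)$ satisfies
$$\nabla_\theta J=-\tau\nabla_\theta b_L,\qquad\nabla_XJ=\nabla W_\tau-\tau\nabla_Xb_L.\tag{4.2}$$
Insert these identities in (3.8), at two such points. By (3.5), the terms containing $b_L$ contribute at most $\frac CL(\|\theta-\theta'\|+|X-X'|)$, and they can be absorbed for large $L$. Hence the minimizer $\theta_\tau(X)$ is unique at these points, and
$$\|\theta_\tau(X)-\theta_\tau(X')\|\le C\sqrt N\,|\nabla W_\tau(X)-\nabla W_\tau(X')|+C|X-X'|.\tag{4.3}$$
By (3.3), the function $u_\tau(X)=b_L(\theta_\tau(X),X)$ satisfies the same estimate.

At every point where $W$ is differentiable in $(\tau,X)$, we have $\partial_\tau W_\tau=u_\tau$. By Rademacher's theorem,
$$V_L-V=\int_0^{1/L}u_\tau\,d\tau\qquad\text{almost everywhere.}\tag{4.4}$$

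*Step 2: the variation of $u_\tau$.* The function $J^\tau(\theta_\tau(X),\cdot)$ touches $W_\tau$ from above at $X$. By Alexandrov's theorem, the matrix-valued measure
$$D_X^2J^\tau(\theta_\tau(X),X)\,dX-D^2W_\tau$$
is therefore positive semidefinite. Let $m_\tau$ be its trace. The norm of a positive semidefinite matrix is at most its trace. So, for every unit vector $e$,
$$|\partial_e\nabla W_\tau|\le m_\tau+CN^{-1/2}\,dX .$$
Apply the estimate (4.3) for $u_\tau$ to difference quotients in the direction $e$, and test against compactly supported functions. This gives $|\partial_eu_\tau|\le C\sqrt N\,m_\tau+C\,dX$.

The dominating measure does not depend on $e$. Taking densities with respect to it, and letting $e$ range over a countable dense set, we get
$$|Du_\tau|\le C\sqrt N\,m_\tau+C\,dX.\tag{4.5}$$

*Step 3: integration by parts.* For $0\le\zeta\in C_c^\infty$,
$$\int\zeta\,dm_\tau=\int\big(\zeta\,\Delta_XJ^\tau+\nabla\zeta\cdot\nabla_XJ^\tau\big)(\theta_\tau(X),X)\,dX .$$
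Let $\zeta\to\rho$ in $W^{1,1}$. The derivatives of $J^\tau$ are bounded, so the right side converges, uniformly in $\tau$, to
$$\mathbb E\big[(\Delta_XJ^\tau+S\cdot\nabla_XJ^\tau)(\theta_\tau(X),X)\big].$$
By (3.3), (3.6) and (4.2), $\theta_\tau(X)$ is within $C/L$ of $\Lambda(\theta_\tau(X),X)\in\mathcal D$. By the bounds on $g$ and $g^L-g$ in Sec. 3.2, the expectation is at most
$$\mathbb E\,\Sigma+\frac C{LN}\sum_i\mathbb EH_i\le\frac{C\mathcal I}{\sqrt N}.\tag{4.6}$$

Testing (4.4) against $\operatorname{div}(\zeta\xi)$, for smooth vector fields with $|\xi|\le1$, gives
$$\int\zeta\,|\nabla V_L-\nabla V|\,dX\le\frac1L\sup_\tau\int\zeta\,d|Du_\tau| .$$
By (4.5) and (4.6), we conclude that $\mathbb E|\nabla V_L-\nabla V|\le C\mathcal I/L$.

Finally, apply (3.8) and (4.2) at $\tau=0$ and $\tau=1/L$. Together with (3.3) and Lemma 3.1, they give
$$e_L\le C/L+C\sqrt N\,|\nabla V_L-\nabla V|\qquad\text{almost surely.}$$
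This proves (2.5) and completes the proof of Thm. 2.4. ∎

### 4.4. Rough densities

*Proof of Cor. 2.5.* Fix $B^2>\mathbb E(1+|Y_1|)^2$, and let $\epsilon_0$ be given by Thm. 2.4. For a dyadic cube $Q$ set $m_Q(y)=\operatorname{ess\,inf}_Q\rho(\cdot\,|\,y)$. The sum $\sum_Qm_Q(y)1_Q$, taken over the cubes of side $2^{-n}$ in $[-n,n]^d$, converges almost everywhere to $\rho(\cdot\,|\,y)$.

Hence there are finitely many disjoint cubes $Q$, and nonzero functions $\chi_Q\in C_c^\infty(Q)$ with $0\le\chi_Q\le1$, such that
$$\mathbb E\sum_Qm_Q(Y_1)\int\chi_Q^2>1-\epsilon_0 .$$
Given $Y_i$, the input $X_i$ can be sampled as follows. With probability $m_Q(Y_i)\int\chi_Q^2$, choose $Q$ and draw from the density $\chi_Q^2/\int\chi^2_Q$. With the remaining probability, draw from the normalized remainder.

Condition on the labels, on these choices, and on the inputs drawn from the remainder. By the law of large numbers, with probability tending to one, Cond. 2.1(3) holds and at most $\epsilon_0N$ inputs come from the remainder. The finitely many densities $\chi_Q^2/\int\chi_Q^2$ have compact support and finite Fisher information, so $\mathcal I\le C$ on this event. Now apply (2.6). ∎

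## 5. A ResNet that needs depth $\sqrt N$

We work in the setting of Thm. 2.6. The function $\gamma(x)=\Gamma(x,x)=1+\mathbf a(x)^2$ is bounded and analytic, and $\gamma'>0$.

### 5.1. One data point

**Proposition 5.1.** *There is a data point $(x_*,y)$ for which $\mathfrak M=\{\theta^1,\dots,\theta^m\}$ with $m\ge2$, and the three quantities*
$$F_{\theta^j}(x_*),\qquad-\partial_xJ(\theta^j,x_*),\qquad\mathfrak b(\theta^j)$$
*are strictly increasing in $j$. Every sequence of trained ResNets converges to $\theta^1$.*

*Proof.* Let $\Phi(x)=\int_0^x\gamma^{-1/2}$, an analytic diffeomorphism of $\mathbb R$. Fix the endpoint $z=q(1)$ of the trajectory from $x$, and set $\delta=\Phi(z)-\Phi(x)$.

Since $|\dot q|\le\sqrt{\gamma(q)}\,\|v\|_\Gamma$, we have $\int_0^1\|v\|^2_\Gamma\,dt\ge\delta^2$. Equality holds for exactly one $v$, given by
$$\dot q=\delta\sqrt{\gamma(q)},\qquad v=\Gamma(\cdot,q)p,\qquad p=\delta/\sqrt{\gamma(q)}.$$
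The optimal readout is $f=yK(\cdot,z)/(\lambda+\gamma(z))$, with cost $\lambda y^2/(\lambda+\gamma(z))$. So the minimizers correspond, through $u=\Phi(z)$, to those of
$$\frac\nu2\big(u-\Phi(x)\big)^2+y^2\Psi(u),\qquad\Psi=\frac{\lambda}{\lambda+\gamma\circ\Phi^{-1}}.\tag{5.1}$$

The function $\Psi$ is bounded and not constant, so it is not convex. Choose $y>0$ so large that $\frac\nu2u^2+y^2\Psi(u)$ is not convex. Its convex envelope then has an affine piece whose two endpoints lie on its graph. Choose $x_*$ so that $\nu\Phi(x_*)$ is the slope of this piece.

For $x=x_*$, (5.1) has at least two minimizers. There are finitely many, by analyticity and coercivity. Call the corresponding endpoints $z_1<\dots<z_m$. Since $\Psi'<0$, the numbers $\delta_j=\Phi(z_j)-\Phi(x_*)$ are positive.

Using (3.6) and $\dot p\,\dot q=-\frac{\delta^2}2\frac d{dt}\log\gamma(q)$, we find
$$F_{\theta^j}(x_*)=\frac{y\gamma(z_j)}{\lambda+\gamma(z_j)},\qquad-\partial_xJ(\theta^j,x_*)=\frac{\nu\delta_j}{\sqrt{\gamma(x_*)}},\qquad\mathfrak b(\theta^j)=\frac\nu4\,\delta_j^2\log\frac{\gamma(z_j)}{\gamma(x_*)}.$$
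All three increase strictly with $j$. The last assertion follows from Thm. 2.2(1). ∎

**Remark 5.2.** This example satisfies [18, Conds. 2.2 and 2.3], since $N=1$ and $\gamma\ge1$. Yet $F_{\theta^2}$ is not an accumulation point of trained regressors. The equalities of sets in [18, Cor. 2.4 and Thm. 10.3] should therefore be inclusions.

### 5.2. Proof of Theorem 2.6

Keep $(x_*,y)$ from Prop. 5.1. For a probability measure $\mu$, write $J(\theta,\mu)$ for the $\mu$-average of the one-point objective $J(\theta,x)$, and similarly for $J_L$, $b_L$ and $\partial_xJ$. The objectives for $N$ points with labels $y$ are obtained when $\mu$ is the empirical measure $\mu_N$.

Let $d_W$ be the 1-Wasserstein distance. Call $\mu$ *admissible* if $\int|x-x_*|\,d\mu\le\eta$, where $\eta>0$ is chosen below.

*Step 1: two wells.* Let $U_-$ be a small closed ball around $\theta^1$, and let $U_+$ be a union of small closed balls around $\theta^2,\dots,\theta^m$. The functions $F$, $\partial_xJ$ and $b_L$ are Lipschitz in $(\theta,x)$, uniformly in $L$, and $b_L(\theta^j,x_*)\to\mathfrak b(\theta^j)$.

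By Prop. 5.1, we can therefore choose the balls and $c_2,\eta,L_0>0$ so that the following holds for all $\theta_\pm\in U_\pm$, all $L\ge L_0$ and all admissible $\mu$:
$$F_{\theta_+}-F^L_{\theta_-}\ge c_2\quad\text{on }Q=[x_*-\eta,x_*+\eta],\tag{5.2}$$
$$c_2\le\partial_xJ(\theta_-,\mu)-\partial_xJ(\theta_+,\mu)\le C,\tag{5.3}$$
$$b_L(\theta_+,\mu)-b_L(\theta_-,\mu)\ge c_2.\tag{5.4}$$

Minimizing sequences are relatively compact, so the infimum of $J(\cdot,x_*)$ outside $U_-\cup U_+$ exceeds $V(x_*)$. On the ball of radius $R$, both $J(\cdot,\mu)$ and $J_L(\cdot,\mu)$ are within $C(\eta+1/L)$ of $J(\cdot,x_*)$. After decreasing $\eta$ and increasing $L_0$, all their minimizers lie in $U_-\cup U_+$.

Define the gap
$$\Xi(\mu)=\inf_{U_-}J(\cdot,\mu)-\inf_{U_+}J(\cdot,\mu).$$
By (5.4), the corresponding gap for $J_L$ is at most $\Xi(\mu)-c_2/L$. Suppose that $\mu$ is admissible and
$$0<\Xi(\mu)<c_2/L.\tag{5.5}$$
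Then $\mathfrak M\subset U_+$ and $\mathfrak M_L\subset U_-$, so (5.2) applies. It remains to bound the probability of this event from below.

*Step 2: a balanced population.* The map $\Xi$ is $C$-Lipschitz for $d_W$, and it vanishes at the point mass at $x_*$. By (5.3), translating $\mu$ by $\tau>0$ increases $\Xi$ by an amount in $[c_2\tau,C\tau]$, as long as the translates are admissible.

For small $\sigma\le\eta/8$, the function $x\mapsto\Xi(\mathcal N(x,\sigma^2))$ therefore changes sign on $|x-x_*|\le\eta/4$. Choose a zero $\bar x$ in this interval, and set $\mu=\mathcal N(\bar x,\sigma^2)$.

*Step 3: sampling.* Let $T=\frac1N\sum_iX_i-\bar x$, which has law $\mathcal N(0,\sigma^2/N)$. It is independent of the empirical measure $\mu_N^0$ of the points $X_i-T$. If $G$ is the distribution function of $\mu$, then
$$\mathbb E\,d_W(\mu^0_N,\mu)\le\mathbb E|T|+N^{-1/2}\int\sqrt{G(1-G)}\,dx\le C/\sqrt N .$$
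So $d_W(\mu_N^0,\mu)\le2C/\sqrt N$ with probability at least $\frac12$. Condition on such a $\mu_N^0$.

For $N\ge N_0$, the translates of $\mu^0_N$ by $|\tau|\le\eta/4$ are admissible. Along them, $\Xi$ increases with slopes in $[c_2,C]$. Since $|\Xi(\mu_N^0)|\le C/\sqrt N$, it has a zero $\tau_0$ with $|\tau_0|\le C/\sqrt N$.

Hence $\mu_N$ is admissible and satisfies (5.5) whenever
$$\tau_0<T<\tau_0+c\min\big(L^{-1},N^{-1/2}\big).$$
On this interval the density of $T$ is at least $c\sqrt N$. The event therefore has probability at least $c\min(1,\sqrt N/L)$.

*Step 4: the three orders.* On that event $e_L\ge c_2$, which gives the lower bound on $\mathbb Ee_L$. Taking $L=\max(L_0,\lceil2t/c_2\rceil)$ gives the lower bound on the tail. The lower bound on $\mathbb P(\kappa<\epsilon)$ then follows from (2.4). The upper bounds follow from Thm. 2.4 and $e_L\le C$, since $\mathcal I$ does not depend on $N$. ∎

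## 6. Related work

### 6.1. Deep limits of trained networks

The variational problems, their Hamiltonian form, and the parametrization by initial momentum are taken from [18], which adapts them from landmark matching. Thorpe and van Gennip [20] had earlier proved subsequential convergence of trained ResNets by $\Gamma$-convergence, with a penalty on differences between consecutive layers. Lin and Wu [15] recently obtained subsequential convergence for networks built from forward-backward splitting.

A different line of work follows the training algorithm. It gives depth limits over a bounded training time [6, 11, 16], and over long times under a Polyak–Łojasiewicz condition [16]. These results do not compare the global minimizers of (2.1) and (2.2).

### 6.2. Discretization of optimal control problems

First-order convergence of optimal values is classical. Dontchev and Hager [9] prove first-order convergence of nearby discrete local minimizers under a coercivity condition. The integrand of $\mathfrak b$ is the leading error density of the symplectic Euler scheme, identified by Karlsson et al. [12]. Selection of minimizers by the next term of an expansion is the principle of Anzellotti and Baldo [1]. Thm. 2.2(1) applies these ideas to the present problem.

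The use of semiconcavity in $L^1$ error estimates goes back to Lin and Tadmor [14]; see also [2]. In Sec. 4.3 the state space has dimension $Nd$, and the issue is the exact dependence on $N$.

### 6.3. Generic nondegeneracy

The relation between differentiability of the value function and uniqueness of optimal controls is treated in [4]. Daudin and Delarue [8] prove uniqueness and stability for an open dense set of initial distributions, in entropically regularized mean-field neural ODEs. Cox [7] gives criteria for almost sure uniqueness of nonconvex minimizers. These results are qualitative.

Khanin and Zhang [13] quantify nondegeneracy under random linear perturbations in a fixed dimension. In statistics, stability of nonconvex empirical minimizers is usually derived from nondegeneracy of the population risk [17, 23]. Estimate (2.7) needs no such hypothesis.

### 6.4. Origin of the tools

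The contact sets of Sec. 4.2 come from the Alexandrov–Bakelman–Pucci method, in the sliding paraboloid form of Cabré [3] and Savin [19]. The centering in Lemma 4.1 is Stein's identity. Our proof combines the two, so that the mass missed by the contact set is controlled by a centered empirical process.

## 7. Depth against sampling noise

With fixed regularization and averaged loss, idea registration describes the trained ResNet once $L\gg\sqrt N$. Below this depth, the bias of the discretization can outweigh the sample and select a different regressor. The threshold is a worst case over data distributions: when $\kappa$ stays bounded below, (2.4) gives the error $O(1/L)$ uniformly in $N$.

Like the theorem of [18], our results concern global minimizers and do not cover the ReLU activation. We have not optimized the dependence of the constants on $d$, $\nu$ and $\lambda$. Determining the threshold when the regularization decreases with $N$ would require this.

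## Appendix

## 8. Covering numbers

Estimates of the following type are known; compare [5]. We give a direct proof, whose second half is the perceptron argument used for covering numbers in [22].

**Lemma 8.1.** *Let $n=2d+2$. The set $\mathcal D$ is bounded for $|\cdot|_*$, and for $0<\epsilon\le1$,*
$$\log\mathsf N(\epsilon)\le C\,\epsilon^{-2n/(n+2)}\log(2/\epsilon).$$
*In particular, $\int_0^\infty\sqrt{\log\mathsf N(\epsilon)}\,d\epsilon\le C$.*

*Proof.* By scaling, we may take $\mathcal D$ to be the unit ball of $\mathcal E$. Let $\mathcal T\subset\mathcal E$ be the set of Riesz representers of the functionals defining $|\cdot|_*$, so that
$$|\theta|_*=\sup_{a\in\mathcal T}|\langle\theta,a\rangle_{\mathcal E}|.$$
By Cond. 2.1(1) with $k=3$, these representers have norm at most $C/(1+|x|)$. They are Lipschitz in $x$ and $\frac12$-Hölder in $t$. Take a grid of mesh $c\eta$ in $\{|x|\le C/\eta\}$ and of mesh $c\eta^2$ in $t$. This shows that, for $0<\eta\le1$, the set $\mathcal T$ has an $\eta$-net $\mathcal T_\eta\subset\mathcal T$ with at most $C\eta^{-n}$ points.

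Let $\Pi$ be the orthogonal projection onto the span of $\mathcal T_\eta$, and write $a^\perp=a-\Pi a$. Then $\|a^\perp\|_{\mathcal E}\le\eta$ for $a\in\mathcal T$. The ball $\Pi\mathcal D$ has an $\epsilon$-net in $\mathcal E$ of log-cardinality at most $C\eta^{-n}\log(3/\epsilon)$.

For $\theta\in\mathcal D$, start from $\xi=\theta-\Pi\theta$. As long as some $a\in\mathcal T_\epsilon$ satisfies $|\langle\xi,a\rangle|>\epsilon$, replace $\xi$ by
$$\xi-\operatorname{sign}\langle\xi,a\rangle\ \epsilon\,\eta^{-2}a^\perp .$$
Each step keeps $\Pi\xi=0$ and lowers $\|\xi\|_{\mathcal E}^2$ by at least $\epsilon^2/\eta^2$. The process therefore stops after at most $\eta^2/\epsilon^2$ steps, and then $|\xi|_*\le2\epsilon$. The sum of the subtracted vectors takes at most $(1+2\,\#\mathcal T_\epsilon)^{\eta^2/\epsilon^2}$ values.

Combining the two parts gives
$$\log\mathsf N(C\epsilon)\le C\big(\eta^{-n}+\eta^2\epsilon^{-2}\big)\log(2/\epsilon).$$
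Choose $\eta=\epsilon^{2/(n+2)}$. The integral is finite because $n/(n+2)<1$. ∎
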